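# Forgetful Karma: Incentive Lower Bounds for Fairness over Sliding Windows

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the incentive guarantees of Karma, a mechanism for sharing one resource among users with time-varying demands, survive when old usage is forgotten. With a divisible resource, equal fair shares and no guaranteed share, Karma equalizes total allocations since the system started. Over-reporting then never helps, and no lie gains more than 1.5×. We show, in the same model, that these guarantees cannot be combined with max-min fairness over a sliding window.

If Karma counts only the last $W\ge5$ quanta, the largest factor that one of $n$ users can gain by lying is $\Theta(\sqrt{n\min\{n,W\}})$, and over-reporting alone attains this order. Changing the mechanism does not help. For windows longer than a polynomial in $n$ and an integer $c$, every Pareto-efficient mechanism that is max-min fair over the window to within a factor $c$ allows a gain of $1+(n-1)/c$. Gradual forgetting, however, can be safe. Among nonincreasing weightings of past usage, those under which no coalition ever gains by over-reporting are exactly the renewal sequences. These include exponential decay, and all of them keep the 1.5× bound.

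## 1 Introduction

A shared cluster must decide how much yesterday's usage should count today. Periodic max-min fairness ignores the past. It is strategy-proof, but it can be very unfair over time. Karma, due to Vuppalapati et al. [1], remembers everything and serves first the users with the smallest total allocation. When no part of the fair share is guaranteed ($\alpha=0$), over-reporting is useless in Karma, even for coalitions. Other lies gain at most 1.5× for one user and 2× for a coalition [1, Lemmas 1–2 and Theorem 3].

This paper examines the mechanisms between these extremes. Karma's fairness guarantee [1, Theorem 4] concerns totals since quantum 0, whereas a long-running service may care more about the last hour or week. The natural remedy is to equalize totals over the last $W$ quanta. Since $W=1$ allows no gain from lying and $W=\infty$ allows at most 1.5×, one might expect intermediate windows to be safe too.

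They are not. Working throughout with $\alpha=0$ and equal shares, we show that every weighting of the past with finite memory, other than periodic max-min fairness, lets a single over-report gain a factor that is unbounded in $n$ (Theorem 1). For sliding windows with $W\ge5$, we determine the worst-case gain up to a constant: it is $\Theta(\sqrt{n\min\{n,W\}})$ (Theorem 2). For sufficiently long windows, a linear lower bound applies to every Pareto-efficient mechanism that approximates windowed fairness within a constant factor. It holds even if the mechanism may hold usage against a user for almost twice the window length (Theorem 3).

We also determine how far Karma's guarantees do extend. Among nonincreasing weightings, protection against over-reporting by coalitions holds for all $n$ precisely when the weights form a renewal sequence. In that case the 1.5× and 2× bounds hold as well (Theorem 4). Exponential decay is one such weighting.

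## 2 Motivation

**Why forget.** Suppose that a user has the pool to itself for a month, and that a previously idle user then asks for all of it. With $\alpha=0$, Karma gives the first user nothing for the next month. Fair-share schedulers limit this effect by decaying usage [5] or by counting a fixed number of recent accounting intervals [6].

**Karma's guarantees fail over a window.** In the following example, three users share 8 slices and $W=2$. User A needs nothing in quantum 0 but may falsely ask for 8. Each entry gives the true demand, followed by the allocations when A is truthful and when she lies.

| User | Quantum 0 | Quantum 1 | Quantum 2 |
|---|---|---|---|
| A | 0 (0 / 4) | 0 (0 / 0) | 8 (4 / 5) |
| B | 8 (8 / 4) | 8 (0 / 2) | 8 (4 / 3) |
| C | 0 (0 / 0) | 8 (8 / 6) | 0 (0 / 0) |

The lie takes slices from B, who is partly compensated in quantum 1. By quantum 2, the window has forgotten both A's waste and B's loss. It still remembers B's compensation, so B looks like the heavier user. A's useful allocation rises from 4 to 5. Under Karma's unlimited memory, the same lie would lower it from 8 to 5.

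Our lower bounds all exploit this effect: compensation for a loss is remembered for longer than the loss.

## 3 Karma with Forgetting

We first describe the model and the forgetting rules, and then state each result with its intuition. Full proofs are in Appendix A.

### 3.1 Preliminaries

There are $n$ users with equal fair shares. One unit of a divisible resource is available in each quantum $t=0,1,\dots$. User $i$ has demand $d_i^t\in[0,1]$, submits a report, and receives $r_i^t$. Its *useful allocation* up to a horizon $T$ is $U_i=\sum_{t\le T}\min\{r_i^t,d_i^t\}$. A user is *served* in a quantum if it receives a positive amount, and *unsatisfied* if it receives less than its report.

A mechanism is *Pareto efficient* if nobody receives more than their report and the whole unit is allocated whenever somebody is unsatisfied.

We compare the *truthful run* with a *deviating run*, in which user 1, called Alice, changes her reports. Hats mark the deviating run. The *incentive ratio* is the supremum of $\hat U_1/U_1$ over all demands, horizons, deviations and choices of Alice with $U_1>0$. For a coalition, we use the sum of its members' useful allocations.

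### 3.2 Forgetting rules

A *kernel* is a sequence $1=k_0\ge k_1\ge\dots\ge0$, where $k_j$ is the weight of usage that is $j$ quanta old. The *past level* and *level* of user $i$ are
$$p_i^t=\sum_{s<t}k_{t-s}r_i^s,\qquad \ell_i^t=p_i^t+r_i^t.$$
Given reports $d_i$, *Karma with kernel $k$* allocates
$$r_i^t=\min\{d_i,(\lambda-p_i^t)^+\},$$
where $\lambda\le\infty$ is the largest value for which the total is at most 1. Any $\lambda$ that makes the total exactly 1 gives the same allocation. This rule is Pareto efficient, and
$$j\text{ served and }i\text{ unsatisfied}\quad\Longrightarrow\quad \ell_j^t\le\lambda\le\ell_i^t. \tag{1}$$

The kernel $k\equiv1$ is Karma with $\alpha=0$ and enough initial credits, the setting analyzed in [1]. The kernel $(1,0,0,\dots)$ is periodic max-min fairness. The *window of length $W$* has $k_j=1$ for $j<W$ and $k_j=0$ otherwise.

To cover arbitrary mechanisms, we relax (1). For $W\le W'$, call a mechanism **$(c,W,W')$-fair** if the following holds. Whenever $j$ is served and $i$ is unsatisfied, $j$'s allocation over the last $W$ quanta is at most $c$ times $i$'s allocation over the last $W'$ quanta. Both periods include the current quantum. Thus usage younger than $W$ must count, and usage older than $W'$ must be forgiven. Karma with a window is $(1,W,W)$-fair.

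### 3.3 Limits & Guarantees

Our first result needs only one lie.

**Theorem 1.** *Suppose that $k_{W-1}=\kappa>0$ and $k_W=0$ for some $W\ge2$. Then Karma with kernel $k$ has incentive ratio $\Omega((\kappa^2n)^{1/3})$, even if Alice may only over-report in one quantum.*

The proof repeats the example of §2 with many copies of B. In the truthful run, Alice must share the last quantum with all of them. In the deviating run, she outranks all of them.

Repeated lies gain more.

**Theorem 2.** *For every $W\ge5$, the incentive ratio $\rho$ of Karma with a window of length $W$ satisfies*
$$\tfrac1{27}\sqrt{n\min\{n,W\}}\ \le\ \rho\ \le\ 7\sqrt{n\min\{n,W\}}.$$
*The lower bound uses only over-reporting.*

Two users who keep competing can take turns forever, because each one's usage expires in time for its next turn. Their order stores one bit, long after its cause has left the window. Alice flips these bits one at a time and then profits from all of them together. For instance, with 100 users and any $W\ge17$, the construction gains 16×.

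For long windows, approximate fairness does not remove the problem.

**Theorem 3.** *Let $n\ge3$ and $c\ge1$ be integers, let $\Lambda=c^4n^2(n+c-1)^2$, and suppose that $W\le W'\le2W-3\Lambda$. In every Pareto-efficient $(c,W,W')$-fair mechanism, over-reporting can increase a user's useful allocation by a factor of $1+(n-1)/c$.*

Our instance forces every allocation in both runs. The theorem therefore covers mechanisms that keep unlimited state, see future reports, or randomize, provided that the two properties hold in every realization.

Conversely, every Pareto-efficient $(c,W,W)$-fair mechanism has incentive ratio at most $1+c(n-1)$ (Lemma 3). So for $n\ge3$ and $W\ge3n^4$, the incentive ratio of windowed Karma is **exactly $n$**.

To describe the safe kernels, define $a_1,a_2,\dots$ recursively by
$$k_m=\sum_{j=1}^m a_jk_{m-j}\qquad(m\ge1).$$
The kernel is a *renewal sequence* if every $a_j$ is nonnegative. Exponential decay, $k_j=\gamma^j$, qualifies with $a_1=\gamma$ and all other $a_j=0$. By Kaluza's theorem [8], so does every positive kernel with $k_j^2\le k_{j-1}k_{j+1}$ for all $j\ge1$, including the power laws $(1+j)^{-\beta}$.

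**Theorem 4.** *Consider Karma with kernel $k$.*

1. *If $k$ is a renewal sequence, then no user or coalition gains by over-reporting. Under arbitrary lies, one user gains at most 1.5× and a coalition at most 2×.*
2. *Otherwise, for sufficiently large $n$, some coalition of two users gains by over-reporting.*

For a renewal sequence, each past level is a nonnegative combination of earlier levels. This lets the argument of [1] pass from one quantum to the next. A negative coefficient instead turns an earlier loss into a later handicap, as happened to B.

**Corollary 5.** *Karma with $k_j=2^{-j/W}$ has incentive ratio at most 1.5 and is $(4,W,\lceil W\log_2(4nW)\rceil)$-fair.*

### 3.4 Discussion

**How fast Karma can forget.** For a renewal kernel, $k_m$ is the probability that a renewal process with gap probabilities $a_j$ visits $m$. Hence $k_{s+t}\ge k_sk_t$. In particular, a renewal kernel with $k_W=1/2$ has $k_{jW}\ge2^{-j}$. At multiples of its half-life, exponential decay forgets as fast as any kernel that protects against over-reporting by coalitions.

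**Tapered windows.** Any kernel with $k_{W-1}\ge1/c$ and $k_{W'}=0$ is $(c,W,W')$-fair. Theorem 3 therefore also covers long windows that are discounted internally or faded out at the end.

**Scope.** The lower bounds use worst-case demands and deviations designed for those demands. We make no claim about the gains available on production traces.

## 4 Related Work

We know of no earlier bound on the incentive ratio of max-min fairness over a sliding window.

**Max-min fairness with unlimited memory.** Freeman et al. [3] showed that equalizing cumulative allocations is not strategy-proof. Fikioris et al. [2] proved that, for one resource, over-reporting is useless and the incentive ratio lies between $\sqrt2$ and $3/2$. These works and [1] are the closest to ours. Our Lemma 4 restates Lemmas 3–4 of [1] for levels and coalitions. Our proof of Theorem 4(1) follows their strategy and adds the renewal decomposition.

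**Impossibility results.** Zahedi and Freeman [4] show that no anonymous mechanism is Pareto efficient, strategy-proof and credit fair. Their axiom concerns repayment of loans, and their result excludes exact strategy-proofness. Theorem 3 concerns a different axiom, needs no anonymity, and excludes every sublinear incentive ratio for fixed $c$ and long windows.

**Decayed usage.** Decay and accounting intervals are old ideas in scheduling [5, 6], although those schedulers differ in detail from our model. Sadok et al. [7] add a small, exponentially decaying penalty to dominant resource fairness. The condition $a_j\ge0$ is classical [8]. Its continuous analogue, complete positivity, is used to preserve positivity in Volterra equations [9].

## 5 Conclusion

Karma's incentive guarantees extend to exponential decay and to all other renewal kernels. They do not extend to sliding windows, where over-reporting can gain a factor as large as $n$.

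Several questions remain. For constant $c$ and long windows, forgiving usage somewhat before age $2W$ forces a linear incentive ratio. Forgiving it at age $O(W\log(nW))$ permits ratio 1.5 with $c=4$. We do not know the threshold between these ages. The exact growth rate for $W\in\{2,3,4\}$ is also open, as is the effect of combining forgetting with a guaranteed share.

## A Proofs

### A.1 Preliminaries

Demands that we do not mention are zero. A *new* user is one who has not demanded anything before.

**Lemma 1.** *Consider Karma with any kernel, and positive integers $q,g$. Suppose that Alice has had no true demand before quantum $t$ and has past level 0 at $t$ in both runs. Suppose that $q$ other users have past level 0 in the truthful run and at least $1/g$ in the deviating run. Using $(g-1)(q+1)$ new users, we can choose the demands at $t$ so that $\hat U_1/U_1=q+1$.*

*Proof.* Alice and the $q$ users demand 1, and each new user demands $1/(g(q+1))$. In the truthful run, all $g(q+1)$ users have past level 0, so each receives $1/(g(q+1))$. In the deviating run, $\lambda=1/g$ fills the pool: the new users receive $(g-1)/g$ in total, the $q$ users receive nothing, and Alice receives $1/g$. ∎

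Two constructions divide time into stages. *Stage $s$* consists of the $\Lambda$ quanta starting at $s(W-\Lambda)$. Nobody reports a demand outside the stages.

**Lemma 2.** *If $W\le W'\le2W-3\Lambda+1$, the stages are disjoint. At any quantum of a stage, a user's allocation over the last $W$ quanta and over the last $W'$ quanta both equal its allocation in the previous stage plus the current stage so far.*

*Proof.* We have $W\ge3\Lambda-1\ge2\Lambda$, which gives disjointness. During stage $s$, every quantum of stage $s-1$ has age at most $(W-\Lambda)+\Lambda-1<W$. Every quantum of an earlier stage has age at least $2(W-\Lambda)-\Lambda+1\ge W'$. ∎

For the upper bounds, let $Q$ be the set of quanta up to $T$ in which Alice is unsatisfied in the truthful run. No deviation improves her useful allocation in a quantum outside $Q$.

**Lemma 3.** *Every Pareto-efficient $(c,W,W)$-fair mechanism has incentive ratio at most $1+c(n-1)$.*

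*Proof.* Fix $j\ne1$ and consider the truthful run. Take the last quantum of $Q$ in which $j$ is served, and the window ending there. In this window, $j$ receives at most $c$ times what Alice receives. Repeat among the quanta preceding this window. The resulting windows are disjoint, so $j$ receives at most $cU_1$ during $Q$.

Every quantum of $Q$ is fully allocated, so $|Q|\le\sum_{t\in Q}r_1^t+c(n-1)U_1$. Therefore
$$\hat U_1\le|Q|+\sum_{t\notin Q}r_1^t\le(1+c(n-1))U_1.\qquad∎$$

### A.2 Proof of Theorem 1

In quantum 0, users $B_1,\dots,B_q$ demand 1. In the deviating run, Alice also reports 1. Each $B_i$ receives $1/q$ in the truthful run and $1/(q+1)$ in the deviating run.

Let $M=\lfloor q/\kappa\rfloor\ge q$. In quantum $W-1$, the $B_i$ and $M$ new users demand 1. One more new user demands $1-M\kappa/q$, which is less than $\kappa/q$.

In the truthful run, each $B_i$ has past level $\kappa/q$. The value $\lambda=\kappa/q$ fills the pool, so the $B_i$ receive nothing.

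In the deviating run, their past level is $\kappa/q-\varepsilon$, where $\varepsilon=\kappa/(q(q+1))$. At $\lambda=\kappa/q-\varepsilon/2$, the total allocation would be at most $1-M\varepsilon/2+q\varepsilon/2\le1$. Hence each $B_i$ receives at least $\varepsilon/2$.

In quantum $W$, the allocations of quantum 0 have weight zero. Alice has past level 0 in both runs. Each $B_i$ has past level 0 in the truthful run, and at least $k_1\varepsilon/2\ge\kappa\varepsilon/2$ in the deviating run. Lemma 1 with $g=\lceil2q(q+1)/\kappa^2\rceil$ gives ratio $q+1$. The construction uses $O(q^3/\kappa^2)$ users. ∎

### A.3 Proof of Theorem 2

**Lower bound.** Fix integers $g\ge3$ and $G\ge1$ with $W\ge3G+2$, and let $q=gG$. We use stages of length $G+1$, so Lemma 2 applies with $W'=W$. The first quantum of each stage is its *writing quantum*. The other $G$ are *storage quanta*.

There are $q$ pairs of users $(B_i,Z_i)$. Call a pair *loaded* after a stage if, during that stage, one member received 0 in the truthful run and at least $1/g$ in the deviating run, and the reverse holds for the other member.

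Pair $i$ uses three consecutive writing quanta. Two helpers are shared by all pairs.

| Stage | Demands | Truthful run | Deviating run |
|---|---|---|---|
| $3i-2$ | $B_i$: 1 | $B_i$ gets 1 | $B_i$ gets 1 |
| $3i-1$ | $B_i$: 2/3; $Z_i$: 1/3; Alice's false report: 2/3 | $B_i$ gets 2/3; $Z_i$ gets 1/3 | Alice gets 2/3; $Z_i$ gets 1/3 |
| $3i$ | $B_i$, $Z_i$, helpers: 1/3 each | $Z_i$ and helpers get 1/3 each | $B_i$ and helpers get 1/3 each |

Alice and the helpers act only in every third stage, so they always enter with past level 0. In the second row, $B_i$ has past level 1, and $\lambda=2/3$ fills the pool in the deviating run. In the third row, the past levels of $(B_i,Z_i)$ are $(2/3,1/3)$ in the truthful run and $(0,1/3)$ in the deviating run. The values $\lambda=2/3$ and $\lambda=1/3$, respectively, give the stated allocations. Thus pair $i$ is loaded after stage $3i$.

Assign $g$ pairs to each of the $G$ storage positions. In stages $3i+1,\dots,3q$, both members of pair $i$ demand $1/g$ in their storage quantum. In stages $1,\dots,3i$, one stand-in demands $1/g$ there instead. Each pair has two stand-ins, used in alternate stages, so a stand-in always enters with past level 0.

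By induction, in either run, each storage quantum has exactly $g$ demanding users with past level 0. Every other demanding user has past level at least $1/g$. Hence $\lambda=1/g$ fills the pool, and only those $g$ users are served. A loaded pair therefore stays loaded, with its members' roles exchanged.

After stage $3q$, all pairs are loaded. Alice last lied in stage $3q-1$. Lemma 1 applies in the first quantum of stage $3q+1$ and gives ratio $q+1$. The number of users is
$$3+4q+(g-1)(q+1)=(g+3)q+g+2\le3g^2G.$$
The choice $g=3$, $G=5$ gives the 16× example, using 95 users.

For $n<27$, the claimed bound is below 1. Otherwise, take
$$G=\min\{\lfloor(W-2)/3\rfloor,\lfloor n/27\rfloor\},\qquad g=\big\lfloor\sqrt{n/(3G)}\big\rfloor\ge3.$$
Then $3g^2G\le n$ and $G\ge\min\{n,W\}/54$. Since $\lfloor z\rfloor\ge3z/4$ for $z\ge3$, we obtain
$$q\ge\tfrac{\sqrt3}4\sqrt{nG}\ge\tfrac1{17}\sqrt{n\min\{n,W\}}.$$

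**Upper bound.** Lemma 3 handles $W>n$. Assume $W\le n$, and let $\theta=\sqrt{nW}\ge W$.

Split time into blocks of $W$ quanta, and fix a block $I$ that meets $Q$. Let $x$ be Alice's truthful allocation in $I$ and the preceding block, counting only quanta up to $T$. These values of $x$ sum to at most $2U_1$.

In the truthful run, (1) shows that every user served in a quantum $t\in Q\cap I$ has level at most $x$. Each such quantum is fully allocated, and each user receives at most $x$ over all of $Q\cap I$. Hence
$$\sum_j\min\{d_j^t,x\}\ge1\quad(t\in Q\cap I),\qquad |Q\cap I|\le nx. \tag{2}$$

Now consider the deviating run. The quanta of $I$ in which Alice's level is at most $(\theta+1)x$ give her at most $(\theta+1)x$ in total, because the window at the last of them contains them all.

Take any other $t\in Q\cap I$ in which she is served. By (1), every other user with past level at most $\theta x$ receives at least $\min\{d_j^t,x\}$. Past levels sum to less than $W$, so at most $W/(\theta x)$ users exceed $\theta x$. The first inequality in (2) now gives $\hat r_1^t\le x+W/\theta$.

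There are at most $\min\{W,nx\}$ such quanta, so together they give her at most $Wx+nxW/\theta\le2\theta x$. Summing over blocks,
$$\hat U_1\le U_1+2(3\theta+1)U_1\le7\theta U_1.\qquad∎$$

### A.4 Proof of Theorem 3

Use stages of length $\Lambda$. By Lemma 2, both sides of the fairness condition count the previous stage and the current stage so far. Call this amount a user's *usage*.

A *duel of length $y$* consists of $y$ consecutive quanta of one stage in which two users report 1 and everyone else reports 0. Suppose that $i$ and $j$ begin a duel with usages $u_i$ and $u_j$. Then
$$u_j\ge c(u_i+y)\quad\Longrightarrow\quad i\text{ receives the entire duel}. \tag{3}$$
Indeed, if $j$ were ever served, then $i$ would be unsatisfied. At that point $j$'s usage would exceed $c(u_i+y)$, while $i$'s would be at most $u_i+y$. This violates fairness.

Let $m=n-2$ and $N=n+c-1$. The users are Alice, $Z$ and $B_1,\dots,B_m$. Define
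$$y_1=cN,\quad y_2=c(y_1+1),\quad y_3=cy_2,\quad y_4=c(y_3+my_2),\quad y_5=cmy_4.$$
Each claim about a duel below follows from (3).

**Stage 0.** Each $B_i$ in turn demands 1, alone, for $y_5$ quanta.

**Stage 1.** Each $B_i$ in turn demands 1 for $y_4$ quanta. Then $Z$ demands 1, alone, for $y_3$ quanta.

- In the truthful run, each $B_i$ receives $y_4$.
- In the deviating run, Alice reports 1 throughout the turns of the $B_i$. She wins them all, since $y_5\ge ciy_4$. These are her only lies.

**Stage 2.** Each $B_i$ in turn duels $Z$ for $y_2$ quanta.

- In the truthful run, $Z$ wins, since $y_4\ge c(y_3+iy_2)$.
- In the deviating run, $B_i$ starts with usage 0 and wins, since $y_3\ge cy_2$.

**Stage 3.** Alice's lies no longer count toward her usage. She truthfully demands 1, alone, for $c$ quanta. She then duels each $B_i$ for one quantum. Finally, $B_1$ duels $Z$ for $y_1$ quanta.

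- In the truthful run, each $B_i$ starts with usage 0 and beats Alice, whose usage is $c$. Then $B_1$ beats $Z$, since $my_2\ge c(1+y_1)$.
- In the deviating run, Alice beats each $B_i$, since $y_2\ge c(c+i)$. Then $Z$, whose usage is 0, beats $B_1$, since $y_2\ge cy_1$.

**Stage 4.** Alice, again with true demand 1, duels $Z$ for one quantum.

- In the truthful run, their usages are $c$ and 0, so $Z$ wins.
- In the deviating run, their usages are $c+m$ and $y_1=c(c+m+1)$, so Alice wins.

Thus $U_1=c$ and $\hat U_1=c+m+1=c+n-1$.

It remains to check that the stages fit. Their lengths are $cm^2y_4$, $my_4+y_3$, $my_2$, $c+m+y_1$ and 1. Each is at most $cn^2y_4$. Since $y_4=c^2(N-1)(cN+1)\le c^3N^2$, each is at most $\Lambda$. ∎

### A.5 Proof of Theorem 4

For two runs, write $\Delta^t=\hat r^t-r^t$, $\pi^t=\hat p^t-p^t$ and $\delta^t=\hat\ell^t-\ell^t=\pi^t+\Delta^t$. Quantities at negative times are zero. For a vector $v$, let $S(v)=\sum_iv_i^+$ and $v(C)=\sum_{i\in C}v_i$.

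**Lemma 4** (after [1, Lemmas 3–4]). *Suppose that no report in quantum $t$ is higher in the hatted run, and let $E$ be the set of users whose reports are lower.*

*(a) If $\Delta_i^t>0$, $\Delta_j^t<0$ and $j\notin E$, then $\delta_i^t\le\delta_j^t$.*

*(b) $S(\delta^t)\le S(\pi^t)+r^t(E)$.*

*Proof.* (a) In the unhatted run, $i$ is unsatisfied and $j$ is served, so $\ell_j^t\le\ell_i^t$. In the hatted run, $j$ is unsatisfied and $i$ is served, so $\hat\ell_i^t\le\hat\ell_j^t$.

(b) Let $P=\{i:\delta_i^t>0\}$. Since $S(\delta^t)\le S(\pi^t)+\Delta^t(P)$, it suffices to show that $\Delta^t(P)\le r^t(E)$. Suppose otherwise. Then some $i\in P$ has $\Delta_i^t>0$. The hatted run allocates no more in total, so the users outside $P$ lose more than $r^t(E)$. Hence some $j\notin P\cup E$ has $\Delta_j^t<0$. Part (a) gives $0<\delta_i^t\le\delta_j^t\le0$, a contradiction. ∎

**The renewal decomposition.** Substituting the definition of $a_j$ gives $p^t=\sum_{j\ge1}a_j\ell^{t-j}$. Therefore
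$$\pi^t=\sum_{j\ge1}a_j\delta^{t-j}. \tag{4}$$
Let $b_m=1-a_1-\dots-a_m$, with $b_0=1$. Summing $\Delta^t=\delta^t-\pi^t$ gives
$$\sum_{t\le T}\Delta^t=\sum_{t\le T}b_{T-t}\delta^t. \tag{5}$$

The coefficients $b_m$ are nonnegative. To see this, note that $\sum_{j\le m}b_jk_{m-j}=1$ for every $m$, because $k(z)(1-a(z))=1$ as formal power series. By induction and the monotonicity of $k$,
$$b_m=1-\sum_{j<m}b_jk_{m-j}\ge1-\sum_{j<m}b_jk_{m-1-j}=0.$$

Now assume that all $a_j\ge0$, and let $\psi$ be convex and positively homogeneous. By (4), $\psi(\pi^t)\le\sum_ja_j\psi(\delta^{t-j})$. Summing as in (5) shows that
$$\psi(\delta^t)\le\psi(\pi^t)+e^t\ \text{ for all }t\quad\Longrightarrow\quad\sum_{t\le T}b_{T-t}\psi(\delta^t)\le\sum_{t\le T}e^t. \tag{6}$$

**Over-reporting.** Take any deviation by a coalition $C$, and let $t_0\le T$ be its last quantum with an over-report. Compare this hatted run with the run in which all over-reports at $t_0$ are replaced by true demands.

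Raising reports cannot raise $\lambda$. Hence a user with $\Delta_i^{t_0}>0$ is an over-reporter who already receives its true demand in the unhatted run. These increases total $x=S(\Delta^{t_0})$ and are useless. All other changes to the members' allocations are changes in useful allocation, because the unhatted run has no over-reports from $t_0$ onward.

Reports agree after $t_0$. Lemma 4(b) therefore lets us apply (6) with $\psi=S$, $e^{t_0}=x$ and all other $e^t=0$. By (5), the benefit of the over-reports at $t_0$ is
$$\sum_{t\le T}\Delta^t(C)-x\le\sum_{t\le T}b_{T-t}S(\delta^t)-x\le0.$$
Repeating this step removes every over-report without lowering the coalition's useful allocation.

**Other lies.** We may now assume that nobody over-reports, and compare the deviation with the truthful run. Apply (6) with $\psi=S$ and $e^t=r^t(C)$. By (5), the coalition gains at most $\sum_{t\le T}r^t(C)$, which proves the 2× bound.

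For Alice alone, take $\psi(v)=\max\{2v_1,S(v)\}$. We claim that $\psi(\delta^t)\le\psi(\pi^t)+r_1^t$. Lemma 4(b) bounds the term $S(\delta^t)$. If $\Delta_1^t\le0$, then $2\delta_1^t\le2\pi_1^t$. If $\Delta_1^t>0$, some other user $j$ has $\Delta_j^t<0$, so Lemma 4(a) gives $2\delta_1^t\le S(\delta^t)$. This proves the claim.

Equations (5) and (6) now give $2(\hat U_1-U_1)\le U_1$, completing part 1.

**The converse.** Suppose that $a_m<0$. In each quantum $t=0,\dots,m$, a user $B$ and $N$ new users demand 1. The coalition consists of Alice, who is one of the new users in quantum $m$, and a partner with no true demand. Its only lie is that the partner reports 1 in quantum 0.

All levels below are those of $B$. Its level in quantum 0 is $1/(N+1)$ in the truthful run and $1/(N+2)$ in the deviating run. Thus $\delta^0=-x$, where $x=1/((N+1)(N+2))$.

In either run, induction gives $p^t\le\ell^{t-1}<1/N$ for $t\ge1$. So $B$ and the new users all reach the level $\ell^t=(1+p^t)/(N+1)<1/N$. Consequently, $\delta^t=\pi^t/(N+1)$.

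Fix $k$ and $m$, and let $N$ grow. By (4) and induction, $\delta^t=O(x/N)$ for $1\le t\le m$. It follows that
$$\pi^m=-a_mx+O(x/N)>0$$
for large $N$. Alice's allocation equals $\ell^m$, so the coalition gains $\delta^m>0$. ∎

### A.6 Proof of Corollary 5

The incentive bound follows from Theorem 4. Suppose that $j$ is served and $i$ is unsatisfied in quantum $t$. The pool is full, so somebody receives at least $1/n$. By (1), $\ell_i^t\ge1/n$.

Let $W'=\lceil W\log_2(4nW)\rceil$. Usage of age at least $W'$ contributes at most
$$\frac{2^{-W'/W}}{1-2^{-1/W}}\le\frac{2W}{4nW}\le\frac{\ell_i^t}2$$
to $\ell_i^t$. Hence $i$ received at least $\ell_i^t/2$ in the last $W'$ quanta. Weights at ages below $W$ are at least $1/2$, so $j$ received at most $2\ell_j^t\le2\ell_i^t$ in the last $W$ quanta. The ratio of these allocations is at most 4. ∎
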